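# No Curriculum can Guarantee that Imitating Successes Solves Two Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-conditioned behavioral cloning (OCBC) learns an optimal policy when a single task is commanded during data collection, but can fail when several are. A natural response is to choose the tasks and commands more carefully. In this paper, we show that no such choice improves on the single-task guarantee. We give a problem with $n$ tasks, each solvable with certainty, where the success probabilities of OCBC sum to at most $1+\delta$, at every iteration and under every adaptive curriculum. We prove a similar bound for normalized OCBC, which also disproves its published convergence guarantee. Curricula do help in bandits with few actions. With $N\ge n^2$ actions, the best fixed distribution over tasks has worst-case total success $\Theta(1+n/\log N)$. Finally, occasionally commanding the agent to *fail* can raise its return by a factor of almost $n$.

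## 1 Introduction

Many reinforcement learning methods alternate between collecting experience and imitating it, conditioned on the outcome that it produced [7, 12, 17]. Eysenbach et al. [6] call these methods *outcome-conditioned behavioral cloning* (OCBC). They decompose each iteration into an average over the commanded tasks and a reweighting by Q-values. With one commanded task there is nothing to average, and the method converges to an optimal policy [4, 18]. With several, averaging can make the policies worse. Eysenbach et al. propose *normalized OCBC* as a remedy, and leave open how to choose the set of tasks and the distribution of commands.

That choice looks powerful. The commands determine the next dataset, so a user might teach the tasks in turn, emphasize those that lag behind, or invent auxiliary ones. Known negative results say little about how much such a *curriculum* can achieve. The examples in [3, 6, 12, 13] fix the data or the commands. Štrupl et al. [19] show that stochastic outcomes can rule out exact optimality, and later work gives guarantees near deterministic environments [20]. Russo [16] characterizes a single update.

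This paper asks how many tasks the *best* curriculum can teach. Our approach is to find properties of the learning process that no command can change. For OCBC, the property is log-concavity of the data. Our examples admit datasets on which OCBC is near-optimal for all tasks, but those datasets have many modes and cannot be reached. For normalized OCBC, the property is an inequality on the cross-ratio of two tasks' policies.

Our main result is that, in the worst case, the answer is one task (Theorems 3.3 and 4.1). We also identify two situations where the commands matter a great deal. Commanding failure, which Eysenbach et al. advise against, can be the difference between solving one task and solving all of them (Theorem 3.4). In finite bandits, commanding a random subset of the tasks loses only a factor logarithmic in the number of actions, and no fixed distribution over tasks guarantees more (Theorem 3.5).

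## 2 Preliminaries

We use the setting of [6], with tasks $\mathcal E=\{1,\dots,n\}$ and $n\ge2$. Each time step is labeled with one outcome $e_t\in\mathcal E\cup\{\bot\}$, where $\bot$ denotes failure. The return for task $e$ is $(1-\gamma)\sum_t\gamma^t\Pr(e_t=e)$. Let $J_k(e)$ be this return for the policy that iteration $k$ assigns to task $e$, and let $J^*(e)$ be the optimal return. We measure performance by the *total return*
$$W_k=\sum_{e\in\mathcal E}J_k(e).$$
Solving every task with certainty gives a total of $n$. A policy that ignores its task gets at most $1$, because the outcomes are mutually exclusive.

As in [6], every supervised learning problem is solved exactly, on unlimited data.

### 2.1 OCBC with a curriculum

Our results for OCBC need only bandits (one state, $\gamma=0$). Action $a$ produces outcome $o$ with probability $r_o(a)$. Let $\beta_k$ be the action distribution of the data at iteration $k$, and let $q_k(o)=\mathbb E_{\beta_k}[r_o]$. OCBC learns
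$$\pi_k(a\mid o)=\frac{\beta_k(a)\,r_o(a)}{q_k(o)},\qquad\text{so}\qquad J_k(e)=\frac{\mathbb E_{\beta_k}[r_e^2]}{\mathbb E_{\beta_k}[r_e]}.\tag{1}$$
An outcome with $q_k(o)=0$ gets an arbitrary policy and cannot be commanded.

A *curriculum* is a sequence of command distributions $p_k$ over outcomes, together with weights $\eta_k\in(0,1]$. The next dataset is
$$\beta_{k+1}=(1-\eta_k)\,\beta_k+\eta_k\sum_o p_k(o)\,\pi_k(\cdot\mid o).\tag{2}$$
Taking $\eta_k=1$ gives on-policy training, and $\eta_k=1/(k+2)$ gives a replay buffer that keeps everything. A curriculum is *success-only* if $p_k(\bot)=0$ for all $k$. It is *fixed* if $p_k=p$ and $\eta_k=1$ for all $k$.

A bound that holds for every sequence also covers curricula that are randomized, adaptive, or designed with full knowledge of the environment.

### 2.2 Normalized OCBC with a curriculum

Normalized OCBC [6, Alg. 2] commands a task $e'\sim p_k$ and samples a pair $(s_t,a_t)$ from the resulting trajectory. It draws an offset $j\ge0$ with probability $(1-\gamma)\gamma^j$ and relabels the pair with $e=e_{t+j}$. The example is kept if
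$$\Bigg|\prod_{u=t}^{t+j}\frac{\pi_k(a_u\mid s_u,e)}{\pi_k(a_u\mid s_u,e')}-1\Bigg|\le\epsilon .$$
The method fits a conditional policy to the kept examples and a marginal policy to all the data. It then multiplies $\pi_k$ by their ratio. By Bayes' rule,
$$\pi_{k+1}(a\mid s,e)\propto\pi_k(a\mid s,e)\,\hat Q_k(s,a,e),\qquad \hat Q_k(s,a,e)=\Pr(\text{labeled }e\text{ and kept}\mid s,a).\tag{3}$$
If no kept example at $s$ has label $e$, then $\pi_k(\cdot\mid s,e)$ is left unchanged. For this method, a curriculum is a sequence of distributions $p_k$ over $\mathcal E$.

If only one task is ever commanded, both methods reduce to reward-weighted regression for that task [6, Sec. 3.4]. In a finite discounted MDP, starting from a policy with full support, its return converges to the optimum [4, 18]. This is the guarantee that we would like a curriculum to improve.

## 3 Relating Curricula to the Returns of OCBC

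We first describe the datasets that a curriculum can produce. We then use this description to bound the return of every curriculum, and to find cases where the commands do help.

### 3.1 What can a curriculum do to the data?

Substituting Eq. 1 into Eq. 2 shows that each iteration multiplies the data by a simple factor.

**Lemma 3.1.** *Under any curriculum,*
$$\beta_k=\beta_0\prod_{j<k}h_j,\qquad h_j(a)=1-\eta_j+\eta_j\sum_{o:\,p_j(o)>0}\frac{p_j(o)}{q_j(o)}\,r_o(a).$$

We will mostly use just one consequence: each $h_j$ is a nonnegative constant plus a nonnegative combination of the commanded rewards.

Redesigning the set of tasks adds no further power. Suppose that a user introduces a new label $y$ and assigns it to outcome $o$ with probability $\ell(y\mid o)$. This includes merging tasks, shaping their rewards as a function of the outcome, and discarding some outcomes. The policy learned for $y$ is
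$$\pi_k(\cdot\mid y)\ \propto\ \sum_o \ell(y\mid o)\,q_k(o)\,\pi_k(\cdot\mid o).\tag{4}$$
Commanding $y$ is therefore the same as commanding a mixture of the original outcomes. This remains true if the labels change at every iteration.

### 3.2 Every curriculum can fail

Concave rewards are usually the easy case for optimization. For OCBC they are an obstacle, because the factors in Lemma 3.1 can never split the data into separate modes.

**Theorem 3.2.** *Suppose that the actions form a convex body, that $\beta_0$ has a log-concave density, and that each task reward $r_e$ is concave with $q_0(e)>0$. Under every success-only curriculum and at every iteration, the single action $\bar a_k=\mathbb E_{\beta_k}[a]$ satisfies*
$$J_k(e)\le 2\,r_e(\bar a_k)\qquad\text{for all }e\in\mathcal E.$$
*In particular, $W_k\le2$.*

*Proof.* Each $h_j$ is nonnegative and concave, so $\beta_k$ is log-concave. Fix $e$, and let $G(t)=\Pr_{\beta_k}(r_e\ge t)$ for $t\ge0$. The set $\{(a,t):t\le r_e(a)\}$ is convex. Marginals of log-concave functions are log-concave [14], so $G$ is log-concave. Since $G(0)=1$, this implies $G(t+u)\le G(t)G(u)$. Integrating over $t,u\ge0$ gives
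$$\tfrac12\mathbb E_{\beta_k}[r_e^2]\le\mathbb E_{\beta_k}[r_e]^2,$$
a classical inequality of reliability theory [1]. Eq. 1 and Jensen's inequality now give $J_k(e)\le2\,\mathbb E_{\beta_k}[r_e]\le2\,r_e(\bar a_k)$. ∎

On all of these problems, telling the agent its task gains at most a factor of two over a single task-independent action.

The next example lowers the factor to $1+\delta$ and removes the restriction on the curriculum. In the *lottery bandit*, an action is a point $a$ of the probability simplex $\Delta_n\subset\mathbb R^n$, and outcome $e$ occurs with probability $a_e$. The vertex $v_e$ solves task $e$ with certainty.

**Theorem 3.3.** *In the lottery bandit, let $\beta_0$ be the Dirichlet$(\alpha,\dots,\alpha)$ distribution with $\alpha\ge1$. Then $J^*(e)=1$ for every task, but under every curriculum*
$$W_k\le1+\frac1\alpha\qquad\text{for all }k.$$
*The bound still holds if new labels are introduced as in Eq. 4, and if each task is evaluated using whichever command works best for it.*

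The proof is in Appendix A.1. Commanding only one task drives its return to $1$. Letting $\alpha$ grow therefore shows that the worst-case total return of the best curriculum is exactly one.

The bound is also nearly tight for each $\alpha$, since the initial data already give $W_0=n(\alpha+1)/(n\alpha+1)$. From uniformly random actions ($\alpha=1$), no curriculum of any length beats a single round of imitation by more than a factor of $1+1/n$. This case also shows that the constant $2$ in Theorem 3.2 cannot be lowered.

Good data do exist for this problem. On data spread equally over the vertices, OCBC solves every task, and uniform commands reproduce those same data. No curriculum can get there.

### 3.3 Should you command failure?

Eysenbach et al. [6, App. A] recommend against commanding the failure task, because its policy would enter the average from which the useful policies are learned. Following this advice can cost a factor of almost $n$.

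**Theorem 3.4.** *For every $n\ge2$ and $\delta\in(0,1/2]$, there is a finite bandit with $J^*(e)\ge1-\delta$ for all $e$, and an initial distribution $\beta_0$ with full support, such that:*

*(a) Every success-only curriculum has $W_k\le1+\delta$ for all $k$.*

*(b) The fixed curriculum that commands $\bot$ with probability $\delta/2$, and otherwise a uniformly random task, has $\liminf_k J_k(e)\ge1-2\delta$ for every task $e$.*

*If $\delta$ is rational, $\beta_0$ can be taken to be uniform.*

The proof is in Appendix A.3. The example is a discretized lottery bandit in which specialized actions fail slightly more often than mixed ones. Every success-only update favors a compromise between two specialized actions, so the data stay concentrated near one point. The failure command favors the specialized actions of all tasks at once, which spreads the data over the vertices.

### 3.4 How many actions does it take to defeat a curriculum?

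Uniform commands can be defeated with $n+1$ actions. Give each task an action that solves it with probability $1/2$ and otherwise fails, and add one action whose outcome is a uniformly random task. The last action takes over the data and $W_k\to1$ (see Fact A.2).

In contrast, the bandit in Theorem 3.4 has exponentially many actions. We now show that this is necessary. Call a bandit *solvable* if $J^*(e)\ge1/2$ for every task.

**Theorem 3.5.**

*(a) Take any solvable bandit with at most $N$ actions, and any $\beta_0$ with full support. Form a set $T$ by including each task independently with probability $1/16$. Use the fixed curriculum that is uniform on $T$ (or any curriculum if $T$ is empty). Then*
$$\mathbb E_T\Big[\liminf_k W_k\Big]\ge\frac{n}{512\ln(32N)}.$$

*(b) For $N\ge\max\{n^2,16\}$, there is a solvable bandit with at most $N$ actions in which, starting from uniform $\beta_0$, every fixed success-only curriculum has*
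$$\limsup_k W_k\le2+\frac{16\,n}{\log_2N}.$$

*(c) For the same $N$, there is a solvable bandit with at most $N$ actions, and a $\beta_0$ with full support, for which every success-only curriculum has*
$$\sup_k W_k=O\Big(1+\frac{n\log\log N}{\log N}\Big).$$

The proof is in Appendix A.4. Commanding a single task guarantees a total return of at least $1/2$ in the limit. Together with (a) and (b), this shows that the best fixed distribution over tasks has worst-case total return $\Theta(1+n/\log N)$. Attaining this rate requires no knowledge of the rewards. By (c), changing the distribution over time improves the guarantee by at most a factor of $O(\log\log N)$.

Intuitively, an action that spreads its probability thinly loses most of its value once most tasks are no longer commanded, while a specialist for a commanded task loses little. In the example with $n+1$ actions, subsampling the tasks raises the total return from $1$ to $\Omega(n/\log n)$.

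## 4 Normalized OCBC Meets the Same Barrier

Normalized OCBC with $\epsilon=\infty$ solves the bandits of Theorems 3.3 and 3.4, since its policies are proportional to $\beta_0r_e^k$. With two consecutive decisions, the barrier returns.

**Theorem 4.1.** *Fix $n\ge2$ and $\gamma,\delta\in(0,1)$. Consider either of the following cases.*

*(i) The threshold $\epsilon\in[0,\infty]$ is arbitrary, and each $p_k$ gives positive probability to every task.*

*(ii) The threshold is $\epsilon=\infty$, and the $p_k$ are arbitrary.*

*For each case, there is one finite MDP with deterministic dynamics and $J^*(e)\ge\gamma^3$ for all $e$ that has the following property. Starting from uniform policies, under every allowed threshold and curriculum, and at every iteration $k\ge1$, at most one task has $J_k(e)>\delta\gamma^3$. In case (i), the labels are deterministic as well.*

The proof is in Appendix A.5. The agent first chooses one of $n$ rooms. Room $e$ has one fast route to goal $e$ and many slow routes to each other goal, so random exploration makes each task underrate its own room. From then on, Eq. 3 multiplies the value of a room by the task's share of the traffic through that room.

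A curriculum can raise one task's share, but only at the expense of the others. For tasks $e\ne f$, consider the cross-ratio of the room probabilities,
$$X_k=\frac{\pi_k(e\mid e)\,\pi_k(f\mid f)}{\pi_k(f\mid e)\,\pi_k(e\mid f)}.\tag{5}$$
Both tasks can succeed only if $X_k$ is large. The cross-ratio of a table is unchanged by rescaling its rows and columns [10], and so the commands cancel. In case (i), we get $X_{k+1}=X_k^2/c^2$ for a constant $c$, whatever the curriculum, with $X_1\le c^2$.

**Relationship with the published guarantee.** Lemma 4.1 of [6] states that normalized OCBC has asymptotic error at most $2\gamma\epsilon/(1-\gamma)^2$. In case (i), some task has error at least $(1-\delta)\gamma^3$ infinitely often, for every $\epsilon$. The lemma is therefore false for the stated algorithm whenever $\epsilon<(1-\delta)\gamma^2(1-\gamma)^2/2$, including at $\epsilon=0$.

Its proof applies the importance-weight bound to all trajectories, whereas the filter enforces it only on the examples that are kept. In our MDP the filter never rejects an example labeled with a task. The harm comes from the marginal policy, which is fitted to the data of all tasks. In fact, ordinary OCBC converges to the optimal policy for every task in this MDP (Appendix A.5).

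## 5 Conclusion

We studied how far the choice of tasks and commands can improve OCBC. In the worst case it cannot improve on the guarantee for a single task, and normalization meets the same barrier. In finite bandits, subsampling the tasks gives the best possible guarantee among fixed task distributions, up to a constant. Commanding failure can escape a trap that no success-only curriculum escapes.

Our analysis has limitations. It concerns exact updates of the forms in Eqs. 2 and 3. It does not cover injected exploration noise, sliding-window buffers, labels that depend directly on the action, or a separate dataset for each task.

For normalized OCBC, we do not cover auxiliary tasks, or a finite threshold combined with uncommanded tasks. That combination can turn off sharing altogether: in the MDP of case (i), commanding one task at a time amounts to $n$ separate runs. Finally, we do not know whether the $\log\log N$ factor in Theorem 3.5(c) is necessary.

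## Appendix A: Analysis

### A.1 Proof that every curriculum fails on the lottery bandit

We use a classical moment inequality [2, 8], and include a proof for completeness.

**Lemma A.1.** *Let $Y\in(0,1)$ have density proportional to $t^{\alpha-1}\psi(t)$, where $\psi$ is log-concave. Then $\mathbb E[Y^2]\le(1+1/\alpha)\,\mathbb E[Y]^2$.*

*Proof.* Let $Y'$ be an independent copy of $Y$, and set $S=Y+Y'$ and $U=Y/S$. Given $S$, the law of $U$ is Beta$(\alpha,\alpha)$ reweighted by $\psi(Su)\,\psi(S(1-u))$. This weight is log-concave and symmetric about $1/2$, so it is nonincreasing in $|2u-1|$. Reweighting by such a function cannot increase the mean of $(2U-1)^2$. Under Beta$(\alpha,\alpha)$, that mean is $1/(2\alpha+1)$.

Let $\mu$ and $\sigma^2$ be the mean and variance of $Y$. Since $Y-Y'=S(2U-1)$,
$$2\sigma^2=\mathbb E[(Y-Y')^2]\le\frac{\mathbb E[S^2]}{2\alpha+1}=\frac{2\sigma^2+4\mu^2}{2\alpha+1}.$$
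Rearranging gives $\sigma^2\le\mu^2/\alpha$. ∎

*Proof of Theorem 3.3.* Fix a task $e$. By Lemma 3.1,
$$\beta_k(a)\ \propto\ a_e^{\alpha-1}\Big[\prod_{f\ne e}a_f^{\alpha-1}\prod_{j<k}h_j(a)\Big].$$
Each $h_j$ is affine and nonnegative, and $\alpha\ge1$, so the bracketed function is log-concave on the simplex. Integrating it over the other coordinates preserves log-concavity [14]. Lemma A.1 therefore applies to $a_e$, and gives $\mathbb E_{\beta_k}[a_e^2]\le(1+1/\alpha)\,q_k(e)^2$.

Failure never occurs in this bandit, so every command $o$ is a task. By Cauchy–Schwarz, the return of $\pi_k(\cdot\mid o)$ on task $e$ is
$$\frac{\mathbb E_{\beta_k}[a_ea_o]}{q_k(o)}\le\frac{\sqrt{\mathbb E_{\beta_k}[a_e^2]\,\mathbb E_{\beta_k}[a_o^2]}}{q_k(o)}\le\Big(1+\frac1\alpha\Big)q_k(e).$$
By Eq. 4, the same bound holds for the policy of any new label. Summing over $e$ and using $\sum_eq_k(e)=1$ completes the proof. ∎

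### A.2 Tools for finite bandits

**Fixed curricula.** Under a fixed curriculum, Eq. 2 is the Richardson–Lucy iteration [9, 15]. It is also Cover's algorithm for log-optimal portfolios, whose convergence theorem we use.

**Fact A.2** (Cover [5])**.** *Consider a finite bandit, an initial $\beta_0$ with full support, and a fixed curriculum $p$ supported on achievable outcomes. Then $\sum_op(o)\ln q_k(o)$ converges to $\max_\beta\sum_op(o)\ln\mathbb E_\beta[r_o]$.*

These sums range over the support of $p$. The achievable outcome vectors form a compact convex set, and the objective is strictly concave in the coordinates that it involves. Hence $q_k(o)\to q^*(o)>0$ on the support of $p$, where $q^*$ is the maximizer. First-order optimality gives
$$\phi(a):=\sum_o\frac{p(o)}{q^*(o)}\,r_o(a)\le1\qquad\text{for all }a.\tag{6}$$
The factors $h_k$ of Lemma 3.1 converge to $\phi$. Thus $\beta_k(a)\to0$ whenever $\phi(a)<1$, and the data concentrate on the maximizers of $\phi$.

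**The grid bandit.** Given $n\ge1$, $\delta\in(0,1/2]$ and an integer $H\ge1$, let $\kappa=\delta/(2n)$. The bandit $\mathcal G(n,\delta,H)$ has actions $\mathcal A=\{a\in\Delta_n:Ha\in\mathbb Z^n\}$ and outcome probabilities
$$r_e(a)=(1-\delta)\,a_e+\kappa\,(2-\|a\|_2^2),\qquad r_\bot(a)=\tfrac\delta2\,\|a\|_2^2.$$
These sum to one. We have $r_e\ge\kappa$ everywhere, and $r_e(v_e)>1-\delta$. For all $a,a'\in\Delta_n$,
$$|r_e(a)-r_e(a')|\le(1-\delta+2\kappa)\|a-a'\|_\infty\le\|a-a'\|_\infty,\tag{7}$$
$$r_e\Big(\frac{a+a'}2\Big)=\frac{r_e(a)+r_e(a')}2+\frac\kappa4\|a-a'\|_2^2.\tag{8}$$

For $a,a'\in\mathcal A$, the integer vector $H(a+a')$ has an even number of odd coordinates. Round the midpoint up in half of those coordinates and down in the other half to get $z\in\mathcal A$. Let $z'=a+a'-z$, which also lies in $\mathcal A$. We call $z$ and $z'$ the *rounded midpoints*, a standard device in discrete convexity [11]. Each is within $1/(2H)$ of the midpoint in every coordinate. Moreover, $|z_e-z'_e|\le|a_e-a'_e|$ for all $e$, with strict inequality when $|a_e-a'_e|>1/H$.

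### A.3 Proof that commanding failure can be necessary

*Proof of Theorem 3.4.* Use $\mathcal G(n,\delta,H)$ with $H=\lceil4/\kappa^3\rceil$. Let $S=\sum_{e\in\mathcal E}r_e$, which lies in $[3/4,1]$. Take $\beta_0\propto S^m$, where the integer $m$ is large enough that
$$\Lambda:=\Big(1+\frac1{2H}\Big)^{2m}\ge\frac{|\mathcal A|}{\kappa^2}.$$
If $\delta$ is rational then so is $\beta_0$. Duplicating each action a suitable number of times then makes $\beta_0$ uniform without changing any return.

**Part (a).** Suppose that $a,a'\in\mathcal A$ satisfy $\|a-a'\|_\infty>\kappa$, and let $z$ be a rounded midpoint. By Eqs. 7 and 8, every task satisfies
$$r_e(z)\ge\frac{r_e(a)+r_e(a')}2+\frac{\kappa^3}4-\frac1{2H}\ge\frac{r_e(a)+r_e(a')}2+\frac1{2H}.$$
For a success-only curriculum, each $h_j$ is a nonnegative constant plus a nonnegative combination of the $r_e$. The AM–GM inequality and $S\le1$ therefore give
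$$h_j(z)^2\ge h_j(a)\,h_j(a'),\qquad S(z)^2\ge\Big(1+\frac1{2H}\Big)^2S(a)\,S(a').$$
By Lemma 3.1, it follows that $\beta_k(z)^2\ge\Lambda\,\beta_k(a)\,\beta_k(a')$.

Now let $a$ maximize $\beta_k$. Since $\beta_k(z)\le\beta_k(a)$, every $a'$ with $\|a-a'\|_\infty>\kappa$ has $\beta_k(a')\le1/\Lambda$. Since $q_k(e)\ge\kappa$, all such actions together have probability at most $|\mathcal A|/(\Lambda\kappa)\le\kappa$ under $\pi_k(\cdot\mid e)$. By Eq. 7, every other action has reward at most $r_e(a)+\kappa$. Hence $J_k(e)\le r_e(a)+2\kappa$, and $W_k\le1+2n\kappa=1+\delta$.

**Part (b).** The uniform distribution on the vertices produces $\bot$ with probability $\delta/2$ and each task with probability $(1-\delta/2)/n$. This is exactly the command distribution $p$. By Gibbs' inequality, the maximizer in Fact A.2 is $q^*=p$.

Thus $q_k(\bot)\to\delta/2$, which means that $\mathbb E_{\beta_k}\|a\|_2^2\to1$. The action set is finite and only the vertices have norm one, so $\beta_k$ concentrates on the vertices. By symmetry it gives them equal weight. Eq. 1 now yields
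$$\liminf_kJ_k(e)\ge\frac{(1-\delta)^2/n}{1/n}\ge1-2\delta.\qquad∎$$

### A.4 Proof of the dependence on the number of actions

*Proof of Theorem 3.5(a).* Let $\theta=1/(8\ln(32N))$, and let $\tilde r_e=r_e\,\mathbf 1[r_e\le\theta]$ denote the small rewards. Call $T$ *good* if $\sum_{e\in T}\tilde r_e(a)\le1/4$ for every action $a$. We show that $T$ is usually good, and then that a good $T$ gives a high return.

**Step 1.** Fix an action $a$. We have $\exp(x)-1\le2x$ on $[0,1]$ and $\sum_e\tilde r_e(a)\le1$, so
$$\mathbb E_T\exp\Big(\frac1\theta\sum_{e\in T}\tilde r_e(a)\Big)\le\prod_{e\in\mathcal E}\Big(1+\frac{\tilde r_e(a)}{8\theta}\Big)\le\exp\Big(\frac1{8\theta}\Big).$$
By Markov's inequality, $\sum_{e\in T}\tilde r_e(a)>1/4$ has probability at most $\exp(-1/(8\theta))=1/(32N)$. A union bound shows that $T$ is good with probability at least $31/32$. Therefore
$$\mathbb E\big[\,|T|\,\mathbf 1[T\text{ is good}]\,\big]\ge\frac n{16}-\frac n{32}=\frac n{32}.$$

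**Step 2.** Let $T$ be good and nonempty. For $e\in T$, apply Eq. 6 to an action with $r_e\ge1/2$. This gives $q^*(e)\ge1/(2|T|)$. Since $r_e^2\ge\theta(r_e-\tilde r_e)$, Eq. 1 implies
$$W_k\ge\theta\sum_{e\in T}\Big(1-\frac{\mathbb E_{\beta_k}[\tilde r_e]}{q_k(e)}\Big)\ge\theta\Big(|T|-\frac1{4\min_{e\in T}q_k(e)}\Big).$$
Hence $\liminf_kW_k\ge\theta|T|/2$. By Step 1, the expectation over $T$ is at least $\theta n/64$, as claimed. ∎

**Combining blocks.** Parts (b) and (c) share a construction. Split the tasks into $\lceil n/d\rceil$ blocks of size at most $d$. Give each block its own grid bandit with $\delta=1/2$, and take the disjoint union of their action sets.

Let each action also solve every task outside its block with probability $\iota=1/(4n^2)$. This mass is taken from the failure probability, which is at least $1/(4n)$. A task's rewards inside its own block are at least $1/(4n)>\iota$. The combined bandit is solvable. If each block has at most $\sqrt N$ actions, there are at most $n\sqrt N\le N$ in total.

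*Proof of Theorem 3.5(b).* Let $d=\lfloor\frac14\log_2N\rfloor$, so that $d\ge\frac18\log_2N$. For a block of size $n'$, use $\mathcal G(n',1/2,n')$. It has $\binom{2n'-1}{n'-1}\le4^d\le\sqrt N$ actions.

Fix a success-only $p$, and let $\phi$ be as in Eq. 6. Since $\pi_k(a\mid e)\le\beta_k(a)/\iota$, the policy of every task concentrates on the maximizers of $\phi$.

A block with no commanded task contains no maximizer, because its actions give every commanded task the smallest possible reward, $\iota$. On any other block, $\phi$ is an affine function minus $\rho\|a\|_2^2$ for some $\rho>0$. For two maximizers $a,a'$ in that block, the rounded midpoints satisfy
$$0\ge\phi(z)+\phi(z')-\phi(a)-\phi(a')=\frac\rho2\big(\|a-a'\|_2^2-\|z-z'\|_2^2\big).$$
This forces $\|a-a'\|_\infty\le1/n'$.

If a block contains a maximizer $a$, Eq. 7 thus gives $\limsup_kJ_k(e)\le r_e(a)+1/n'$ for each of its tasks. If it contains none, then $\limsup_kJ_k(e)\le\iota$. In either case the block contributes at most $2$. Hence $\limsup_kW_k\le2\lceil n/d\rceil\le2+16n/\log_2N$. ∎

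*Proof of Theorem 3.5(c).* For a block of size $n'$, use the bandit and initial distribution of Appendix A.3, without duplicating actions. Here $H=256\,n'^3$, so the block has at most $(257\,n'^3)^{n'-1}$ actions. Let $d$ be the largest integer with $(257d^3)^{d-1}\le\sqrt N$. Then $d=\Omega(\log N/\log\log N)$. Let $\beta_0$ weight the blocks equally.

Restricted to one block, each $h_j$ is a nonnegative constant plus a nonnegative combination of that block's rewards. This is the only property of $h_j$ used in the proof of Theorem 3.4(a). So, conditioned on choosing an action inside the block, the block's tasks have total return at most $3/2$. Actions outside the block give these tasks less reward than any action inside it. Hence $W_k\le\frac32\lceil n/d\rceil$ for all $k$. ∎

### A.5 Proof that normalized OCBC solves at most one task

*Proof of Theorem 4.1.* Choose an integer $L$ such that $c=\gamma^L$ satisfies $3c\le\delta$ and $nc\le1-\gamma$. Choose an integer $M\ge1/c^2$.

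At the initial state $s_0$, action $i\in\{1,\dots,n\}$ leads to door $i$, which leads to room $i$. Room $i$ has two kinds of actions:

- One *fast* action leads directly to goal $i$.
- For each $e\ne i$, there are $M$ *slow* actions that lead to goal $e$ through a corridor of $L$ states.

Goal $e$ is absorbing and has label $e$. Doors, corridor states and goals have a single action. If all states must have the same number of actions, duplicate the actions at each state equally, which does not affect the argument.

Let $b=0$ in case (i) and $b=c$ in case (ii). Set $b_{ie}=b$ for $i\ne e$, and $b_{ee}=b^2/3$. Door $i$ shows label $e$ with probability $\gamma^2b_{ie}/(1-\gamma)$. These probabilities sum to at most one, because $nc\le1-\gamma$. All remaining labels are $\bot$.

In units of $\gamma^3$, door $i$ contributes $b_{ie}$ to the return of task $e$. Continuing from room $i$ to goal $e$ contributes $R_{ie}$, where $R_{ee}=1$ and $R_{ie}=c$ for $i\neq e$. In particular, $J^*(e)\ge\gamma^3$. We write $\pi_k(i\mid e)$ for $\pi_k(i\mid s_0,e)$.

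**Step 1: the first update.** All initial policies are uniform. Every importance weight therefore equals one, and the commands have no effect. In each room, $\hat Q_0(\cdot,\cdot,e)$ is positive exactly for the actions that lead to goal $e$. The update in Eq. 3 never enlarges a support. So for all $k\ge1$, the policy for task $e$ reaches goal $e$ with certainty.

At the initial state, with $D=1+(n-1)M$,
$$\frac{\pi_1(e\mid e)}{\pi_1(i\mid e)}=\frac{b^2/3+1/D}{b+Mc/D}\le c\qquad\text{for }i\ne e.$$
The inequality holds because $b^2/3\le cb$ and $1\le Mc^2$. Thus every $\pi_1(i\mid e)$ is positive, and every cross-ratio in Eq. 5 satisfies $X_1\le c^2$.

**Step 2: later updates.** Let $k\ge1$, and suppose that every $\pi_k(i\mid e)$ is positive. The share of the traffic through room $i$ that was commanded to do task $e$ is
$$w_{ie}=\frac{p_k(e)\,\pi_k(i\mid e)}{\sum_fp_k(f)\,\pi_k(i\mid f)}.$$
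In case (i), an example labeled $e$ can only come from a trajectory commanded with $e$. Its importance weight is exactly one, so it is kept for every $\epsilon$. In case (ii), every example is kept. In both cases,
$$\hat Q_k(s_0,i,e)=\gamma^3\,(b_{ie}+w_{ie}R_{ie}).\tag{9}$$
This is positive, since $w_{ie}>0$ in case (i) and $b_{ie}>0$ in case (ii). Positivity therefore carries over to $\pi_{k+1}$.

**Step 3: the invariant.** Fix $e\ne f$. The definition of the shares gives
$$w_{ee}\,w_{ff}=X_k\,w_{fe}\,w_{ef},$$
whatever $p_k$ is. The normalizing constants in Eq. 3 cancel from the cross-ratio, so
$$\frac{X_{k+1}}{X_k}=\frac{(b^2/3+w_{ee})(b^2/3+w_{ff})}{(b+c\,w_{fe})(b+c\,w_{ef})}\le\frac{b^2+X_k\,w_{fe}w_{ef}}{b^2+c^2\,w_{fe}w_{ef}}.$$
The bound on the numerator uses the fact that $b^2/3$, $w_{ee}$ and $w_{ff}$ are each at most one. If $X_k\le c^2$, the right side is at most one. By induction, $X_k\le c^2$ for all $k\ge1$.

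**Step 4: the returns.** By Eq. 5, we have $\pi_k(e\mid e)\,\pi_k(f\mid f)\le c^2$ for all $e\ne f$. So at most one task has $\pi_k(e\mid e)>c$. Every other task has
$$J_k(e)=\gamma^3\sum_i\pi_k(i\mid e)\,(b_{ie}+R_{ie})\le\gamma^3\big(c+\pi_k(e\mid e)+c\big)\le3c\,\gamma^3\le\delta\gamma^3.\qquad∎$$

**Ordinary OCBC on the same MDP.** In case (i), on-policy OCBC makes the same first update. Afterwards, it reweights the pooled room probabilities $\sum_fp_k(f)\,\pi_k(i\mid f)$ by Eq. 9. These cancel the denominator of $w_{ie}$, leaving $\pi_{k+1}(i\mid e)\propto\pi_k(i\mid e)\,R_{ie}$. The odds of the correct room grow by a factor of $1/c$ at each iteration, so every task converges to its optimal return.
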